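\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\tO}{\widetilde O}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator*{\argmin}{argmin}

\title{The Gradient Complexity of Finite-sum Function Constrained Convex Optimization and its Dependence on the Number of Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study smooth convex problems in which the objective is an average of $m$ components and the $N$ constraints are averages of $n$ components. Let $q=\max\{m,n\}$. Gharehmohammadlou and Boob obtained the gradient complexity $O(\sqrt q/\epsilon)$ under an additional assumption on the iterates. Without that assumption, and without Lagrange multipliers, we obtain $\tO(q+\sqrt{q/\epsilon}+q^{4/5}\epsilon^{-2/5})$ for every $N$, and smaller bounds that depend on $N$. For $m=n$ we prove the randomized lower bound
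\[
\widetilde\Omega\big(q+\sqrt{q/\epsilon}+\min\{q^{5/7}N^{1/7}\epsilon^{-2/7},\ q^{4/5}\epsilon^{-2/5}\}\big).
\]
Our method attains it, up to logarithmic factors, for all $N$ when $\epsilon\ge1/q$. It also attains it for all $\epsilon$ when $N$ is small, when $N$ is large, or when each component is nonlinear in boundedly many constraints. In particular, accuracy $1/q$ costs $\widetilde\Theta(\min\{N^{1/7},q^{1/5}\})$ passes over the data, against the previous $O(\sqrt q)$. For a strongly convex objective, the dependence on $1/\epsilon$ becomes polylogarithmic.
\end{abstract}

\section{Introduction.}
The subject of this paper is the problem
\begin{equation}\label{eq:P}
f^*:=\min_{x\in X}\ f(x):=\frac1m\sum_{i=1}^m f_i(x)\qquad\text{s.t.}\qquad g(x):=\frac1n\sum_{j=1}^n g_j(x)\le0 .
\end{equation}
Here $X\subset\R^d$ is compact and convex, and the components $f_i:\R^d\to\R$ and $g_j:\R^d\to\R^N$ are smooth and convex. We write $q=\max\{m,n\}$. Neyman--Pearson classification and learning with a separate loss requirement for each of $N$ groups have this form. Evaluating $f$ or $g$ takes a pass over the data, so the usual cost measure is the number of component evaluations.

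Without function constraints, this cost is well understood. Variance reduction \cite{JZ} combined with acceleration \cite{LMH,AZ,LLZ} gives $\tO(m+\sqrt{m/\epsilon})$, and Woodworth and Srebro \cite{WS} proved a matching lower bound. Variance reduction also extends to saddle-point problems and variational inequalities \cite{PB,AM}, and to group distributionally robust optimization \cite{CH,YCJZ}. Without strong convexity, these extensions have bounds with a term of order $1/\epsilon$.

For function constraints, the ConEx method of Boob et al.\ \cite{BDL} and the level-set methods of Lin et al.\ \cite{LMY} have complexities of order $\epsilon^{-2}$. Zhang and Lan \cite{ZL} showed that $O(1/\sqrt\epsilon)$ full gradients suffice, which gives $O(q/\sqrt\epsilon)$ for \eqref{eq:P}. For $n=1$, Lu and Xiao \cite{LX1,LX2} reached $O(m\log m+\sqrt{m/\epsilon})$ objective gradients, with a larger number of constraint evaluations.

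The closest work is that of Gharehmohammadlou and Boob \cite{GB}. Their main theorem treats the fully finite-sum case and bounds the expected Lagrangian gap by $\epsilon$ after $O(\sqrt q/\epsilon)$ evaluations, beyond the first pass. Their step sizes involve the norm of an optimal multiplier. Their proof also assumes that the root mean square of each primal step is at most a constant times its mean square.

We remove both requirements and improve the rate. Our guarantee controls the objective error and the Euclidean constraint violation separately. We also show that the number of constraints enters the complexity polynomially. Thus, unlike the deterministic problem \cite{ZL}, problem \eqref{eq:P} can be polynomially harder than its unconstrained version. Table~\ref{tab} lists the bounds. The parameter $\chi\in[1,\sqrt N]$ is defined in Section~\ref{sec:not}.

\begin{table}[ht]
\centering
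\caption{Gradient complexity of \eqref{eq:P}, omitting logarithms and problem constants.}\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|}
\hline
 & Convex objective & At $\epsilon=1/q$\\\hline
\cite{ZL} & $q/\sqrt\epsilon$ & $q^{3/2}$\\
\cite{GB} & $q+\sqrt q/\epsilon$ & $q^{3/2}$\\\hline
Theorem~\ref{thm:up}, policy (a) & $q+\sqrt{q/\epsilon}+q^{4/5}\epsilon^{-2/5}$ & $q^{6/5}$\\
Theorem~\ref{thm:up}, policy (b) & $q+\sqrt{q/\epsilon}+q^{2/3}N^{1/6}\epsilon^{-1/3}$ & $qN^{1/6}$\\
Theorem~\ref{thm:up}, policy (c) & $q+\chi^{1/4}\sqrt{q/\epsilon}+q^{5/7}N^{1/7}\epsilon^{-2/7}$ & $qN^{1/7}$\\\hline
Lower bound, Section~\ref{sec:low} & $q+\sqrt{q/\epsilon}+\min\{q^{5/7}N^{1/7}\epsilon^{-2/7},q^{4/5}\epsilon^{-2/5}\}$ & $\min\{qN^{1/7},q^{6/5}\}$\\\hline
\end{tabular}
\end{table}

The exponent $1/7$ arises as follows. In about $T$ passes, sampling determines each constraint up to an additive error $1/(qT^3)$. A proximal term weighted by the inverse slacks ensures that only about $N/T$ constraints incur this error. Their Euclidean violation is then $\sqrt N/(qT^{7/2})$. This weighting and the matching hard instance are the main new ingredients.

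Several other ingredients are borrowed. The outer loop is an accelerated proximal point method \cite{Gu,LMH} with linearized constraints in the subproblem \cite{ZL}. We smooth by infimal convolution \cite{BT}, and pair exponential smoothing with short steps as in ball-oracle acceleration \cite{CJJS,CH}. Building a Bregman distance from the problem data is in the spirit of relative smoothness \cite{BBT,LFN}. The inner loop uses negative momentum \cite{AZ} and a first-order corrected estimator related to that of \cite{ZX}. The lower bound combines a chain construction, as in \cite{WS}, with bounded indistinguishability \cite{BIVW} and moment matching on the squares \cite{Sp}.

\paragraph{Outline.} Section~\ref{sec:not} fixes the notation and the oracle. Section~\ref{sec:method} presents and analyzes the method. Section~\ref{sec:sc} treats strongly convex objectives, Section~\ref{sec:low} proves the lower bound, and Section~\ref{sec:con} concludes.

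\subsection{Notation and preliminaries.}\label{sec:not}
We use the Euclidean norm for vectors and the operator norm for matrices. Vector inequalities, convexity and the positive part $u_+$ are coordinatewise. As in \cite{GB}, we assume
\begin{equation}\label{eq:ass}
\begin{aligned}
\norm{\nabla f_i(x)-\nabla f_i(y)}&\le L_f\norm{x-y},&\norm{\nabla g_j(x)-\nabla g_j(y)}&\le L_g\norm{x-y}&&\text{on }\R^d,\\
\norm{\nabla f_i(x)}&\le M_f,&\norm{\nabla g_j(x)}&\le M_g&&\text{on }X,
\end{aligned}
\end{equation}
where $\nabla g_j$ is the $N\times d$ Jacobian. Problem \eqref{eq:P} is feasible, and $X$ has diameter at most $D_X$.

Let $\chi\ge1$ be such that every $\one^\top g_j$ is $\chi L_g$-smooth. This is not a further assumption, since $\chi=\sqrt N$ always works. If each $g_j$ has at most $s$ non-affine coordinates, then $\chi=\sqrt s$ works. For $w\ge0$, the function $w^\top g_j$ is $\chi L_g\norm w_\infty$-smooth, because $(\norm w_\infty\one-w)^\top g_j$ is convex. All these constants are known to the algorithm.

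A \emph{query} at $x\in X$ returns $(f_i(x),\nabla f_i(x))$ or $(g_j(x),\nabla g_j(x))$ for one chosen index. We count only queries. As in the ACGD method of \cite{ZL}, explicit convex subproblems formed from stored answers are solved exactly. The symbol $\tO$ hides powers of logarithms of $q$, $N$, the problem constants, the accuracy and the failure probability.

For a differentiable mapping $h$, put $\ell_h(x;y)=h(y)+\nabla h(y)(x-y)$ and $V_h(x,y)=h(x)-\ell_h(x;y)$. We use two standard facts. If $h$ is scalar, convex and $L$-smooth, then
\begin{equation}\label{eq:coco}
\norm{\nabla h(x)-\nabla h(y)}^2\le2LV_h(x,y)\le L^2\norm{x-y}^2 .
\end{equation}
If $z$ minimizes $H$ on a convex set $Z$, and both $h$ and $H-h$ are convex, then
\begin{equation}\label{eq:three}
H(x)\ge H(z)+V_h(x,z)\qquad\text{for all }x\in Z.
\end{equation}

\section{Slack-weighted accelerated proximal method.}\label{sec:method}
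\begin{definition}
A point $\bar x\in X$ is an \emph{$\epsilon$-solution} if $f(\bar x)-f^*\le\epsilon$ and $\norm{g(\bar x)_+}\le\epsilon$.
\end{definition}
Suppose that $\Gamma(x,\lambda)=f(x)+\lambda^\top g(x)$ has a saddle point $(x^*,\lambda^*)$. The criterion of \cite{GB} is the gap $\Gamma(\bar x,\lambda^*)-\Gamma(x^*,\bar\lambda)$. Over $\bar\lambda\ge0$ it is smallest at $\bar\lambda=0$, where it equals
\begin{equation}\label{eq:gap}
\Gamma(\bar x,\lambda^*)-f^*\ \le\ f(\bar x)-f^*+\norm{\lambda^*}\,\norm{g(\bar x)_+}.
\end{equation}
We prove the upper bounds for $\epsilon$-solutions and the new lower bound for this weaker gap. Both therefore apply to either criterion.

A bisection on the objective value will reduce \eqref{eq:P} to finding an almost feasible point. Until Theorem~\ref{thm:up}, we work with the following normalized problem.
\begin{assumption}\label{as}
The set $X$ has diameter at most $1$ and contains a point $x^*$ with $g(x^*)\le0$. We have $g=\E_jg_j$, where $g_j$ is convex and satisfies \eqref{eq:ass} with $L_g=K\ge1$ and $M_g=M\ge1$. Linearizing a sampled $g_j$ costs $O(1)$ queries, and linearizing $g$ costs $O(q)$.
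\end{assumption}

\subsection{The algorithm.}
For $\tau\in(0,1]$, we use two smoothings of $\norm{u_+}$:
\[
\Phi^{\rm quad}(u)=\inf_v\Big\{\norm{v_+}+\tfrac12\norm{u-v}^2\Big\},\qquad
\Phi^{\exp}(u)=\inf_v\Big\{\norm{v_+}+\frac\tau N\sum_{k=1}^Ne^{(u_k-v_k)/\tau}\Big\}.
\]
\begin{proposition}\label{prop:phi}
Both functions are convex, nonnegative, nondecreasing and $1$-Lipschitz, and are at most $1$ at the origin. Let $u$ be fixed and let $\xi$ be a bounded random vector.
\begin{enumerate}
\item[(a)] $\norm{u_+}\le\Phi^{\rm quad}(u)+\frac12$. If $\E\xi\le0$, then $\E\Phi^{\rm quad}(u+\xi)\le\Phi^{\rm quad}(u)+\frac12\E\norm{\xi-\E\xi}^2$.
\item[(b)] $\norm{(u-\tau\ln N\,\one)_+}\le\Phi^{\exp}(u)$. If $\E e^{\xi_k/\tau}\le1$ for all $k$, then $\E\Phi^{\exp}(u+\xi)\le\Phi^{\exp}(u)$.
\end{enumerate}
\end{proposition}
\begin{proof}
The first four properties pass from $\norm{\cdot_+}$ to its infimal convolution with a nonnegative convex function. Taking $v=0$ bounds the value at the origin. The first claims in (a) and (b) follow from the triangle inequality, $s\le\frac12s^2+\frac12$, and $(s-\tau\ln N)_+\le\frac\tau Ne^{s/\tau}$. For the second claims, fix $v$, take expectations, and then minimize over $v$. In (a), also use $\Phi^{\rm quad}(u+\E\xi)\le\Phi^{\rm quad}(u)$.
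\end{proof}

Algorithm~\ref{alg:out} keeps an affine minorant $\ell_t$ of $g$ and a moving average $\sigma_t$ of the slacks of $\ell_t$. Line 4 is a proximal step for the function
\begin{equation}\label{eq:H}
\begin{aligned}
H_t(z)={}&A_{t+1}\Phi\big(g((1-\alpha)x_t+\alpha z)\big)+\tfrac12\norm{z-z_t}^2\\
&+w_t^\top(g-\ell_t)(z)+2\sum_kw_{t,k}\max\{\alpha\ell_{t,k}(z),-\sigma_{t,k}\}.
\end{aligned}
\end{equation}
The first line of \eqref{eq:H} is the usual accelerated proximal objective. The third term penalizes the linearization error, most heavily on constraints with little slack. The last term rewards new slack, up to a cap. Lines 5 and 6 update the averages. From here on, a subscript $k$ denotes a coordinate and a subscript $j$ a component.

\begin{algorithm}[ht]
\caption{Slack-weighted accelerated proximal method}\label{alg:out}
\begin{algorithmic}[1]
\Require $x_0\in X$, $\alpha\in(0,\frac14]$, $\tau\in(0,1]$, $\beta\in[0,1]$, $\Phi\in\{\Phi^{\rm quad},\Phi^{\exp}\}$.
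\State $z_0=x_0$, \ $\ell_0=\ell_g(\cdot;x_0)$, \ $\sigma_0=(\tau+2M)\one-g(x_0)$, \ $A_t=(1-\alpha)^{-t}/(2M\sqrt N)$.
\For{$t=0,\dots,S-1$, where $S=\min\{t:A_t\ge1\}$,}
\State $w_{t,k}=\beta/(N\sigma_{t,k})$, \ $Z_t=\{z\in X:\ell_t(z)\le0\}$.
\State Find $z_{t+1}\in Z_t$ within distance $\vartheta=\tau^2/(20(K+M)^2S)$ of $\argmin_{Z_t}H_t$.
\State $x_{t+1}=(1-\alpha)x_t+\alpha z_{t+1}$, \ $\sigma_{t+1}=(1-\alpha)\sigma_t+\alpha(\tau\one-\ell_t(z_{t+1}))$.
\State $\ell_{t+1}=\frac12\ell_t+\frac12\ell_g(\cdot;z_{t+1})$.
\EndFor
\State \Return $x_S$.
\end{algorithmic}
\end{algorithm}

Each $\ell_t$ is a convex combination of linearizations of $g$ at points of $X$. Hence $g(x_0)-2M\one\le\ell_t\le g$ on $X$, and $x^*\in Z_t$. Since $g(x_0)\le M\one$, induction gives
\begin{equation}\label{eq:sig}
\tau\one\le\sigma_t\le\sigma_0 .
\end{equation}
Put $\iota=1+\ln(2MN)$. Then $A_S\le\frac43$, $\ln(A_S/A_0)\le\iota$ and $S\le\iota/\alpha$.

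To implement line 4, write $H_t=\Theta\circ G+r$, where $G=\E_jG_j$ and
\[
G_j(z)=\big(g_j((1-\alpha)x_t+\alpha z),\ w_t^\top g_j(z)\big),\qquad\Theta(u,u')=A_{t+1}\Phi(u)+u'.
\]
The remainder $r$ is explicit and $1$-strongly convex. Algorithm~\ref{alg:in} is one variance-reduced epoch for this function on a subset of $Z_t$. It linearizes $G$ once at an anchor $b$. Each step then samples one component, evaluated at $b$ and at the midpoint of $b$ and the current point.

\begin{algorithm}[ht]
\caption{One epoch for $\min_Z\Theta\circ G+r$}\label{alg:in}
\begin{algorithmic}[1]
\Require A compact convex set $Z\subset Z_t$, an anchor $b\in Z$, and $\eta>0$ with $1/\eta$ an integer.
\State Compute $\ell_G(\cdot;b)$. Set $z=\bar z=b$ and $u=G(b)$.
\For{$2/\eta$ steps}
\State Sample $j$. Set $y=\frac12(b+z)$, \ $J_j=\nabla G_j(y)-\nabla G_j(b)$, \ $\delta_j=V_{G_j}(b,y)$.
\State $\widehat G(z')=\ell_G(z';b)+J_j(z'-b)-\frac32\delta_j$.
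\State $z^+=\argmin_{z'\in Z}\ \Theta\big((1-\eta)u+\eta\widehat G(z')\big)+\eta r(z')+\frac18\norm{z'-z}^2$.
\State $u\gets(1-\eta)u+\eta\widehat G(z^+)$, \ $\bar z\gets(1-\eta)\bar z+\eta z^+$, \ $z\gets z^+$.
\EndFor
\State \Return $b^+=\frac12(b+\bar z)$.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis for the convex objective.}
\subsubsection{The outer loop.}
Define the nonnegative quantities
\begin{gather*}
P_t=w_t^\top(g-\ell_t)(x^*),\qquad \pi_{t,k}=\min\{-\alpha\ell_{t,k}(z_{t+1})/\sigma_{t,k},\,1\},\\
\mathcal E_t=A_t\Phi(g(x_t))+2(1-\alpha)P_t+\tfrac12\norm{z_t-x^*}^2 .
\end{gather*}
\begin{lemma}\label{lem:step}
For $0\le t<S$,
\begin{equation}\label{eq:step}
\mathcal E_{t+1}+w_t^\top(g-\ell_t)(z_{t+1})+\tfrac12\norm{z_{t+1}-z_t}^2-\frac{2\beta}N\sum_k\pi_{t,k}\le\mathcal E_t+A_{t+1}-A_t+\frac1S .
\end{equation}
\end{lemma}
\begin{proof}
First suppose that $z_{t+1}$ is the exact minimizer. Let $U=\{k:\pi_{t,k}<1\}$ and $d_k=w_{t,k}(g-\ell_t)_k(x^*)\ge0$. For $k\in U$, replace the maximum in \eqref{eq:H} by its first argument. The resulting convex function agrees with $H_t$ near $z_{t+1}$, so $z_{t+1}$ minimizes it on $Z_t$.

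We bound its value at $x^*$. By convexity, monotonicity and $\Phi(0)\le1$, the first term is at most $A_t\Phi(g(x_t))+A_{t+1}-A_t$. Since $g(x^*)\le0$, we have $w_{t,k}\ell_{t,k}(x^*)\le-d_k$, and the remaining maxima are nonpositive. Applying \eqref{eq:three} with $h=w_t^\top g+\frac12\norm\cdot^2$ gives
\begin{equation}\label{eq:s1}
\begin{aligned}
&H_t(z_{t+1})+w_t^\top V_g(x^*,z_{t+1})+\tfrac12\norm{z_{t+1}-x^*}^2\\
&\qquad\le A_t\Phi(g(x_t))+A_{t+1}-A_t+\tfrac12\norm{z_t-x^*}^2+\sum_kd_k-2\alpha\sum_{k\in U}d_k .
\end{aligned}
\end{equation}
Line 5 gives
\begin{equation}\label{eq:grow}
\sigma_{t+1,k}\ge(1-\alpha)(1+\pi_{t,k})\sigma_{t,k}.
\end{equation}
Thus $(1-\alpha)w_{t+1,k}$ is at most $w_{t,k}$ for all $k$, and at most $w_{t,k}/2$ for $k\notin U$. By line 6,
\[
2(1-\alpha)P_{t+1}\le w_t^\top V_g(x^*,z_{t+1})+\sum_{k\in U}d_k+\tfrac12\sum_{k\notin U}d_k .
\]
Add this to \eqref{eq:s1}. The coefficient of $d_k$ on the right is $2(1-\alpha)$ for $k\in U$, and $\frac32\le2(1-\alpha)$ otherwise. The last term of $H_t(z_{t+1})$ equals $-\frac{2\beta}N\sum_k\pi_{t,k}$. This proves \eqref{eq:step} without the term $1/S$.

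Now regard the left side of \eqref{eq:step} as a function of $z_{t+1}\in Z_t$. The term $P_{t+1}$ is $\beta$ times an average of ratios. Their numerators are at most $2M$ and are $(2M+K)$-Lipschitz. Their denominators are at least $\tau$ and are $M$-Lipschitz. The other terms have total Lipschitz constant at most $2M+4M/\tau+2$. The whole function is therefore $20(K+M)^2\tau^{-2}$-Lipschitz, and an error $\vartheta$ changes it by at most $1/S$.
\end{proof}

\begin{lemma}\label{lem:out}
Algorithm~\ref{alg:out} satisfies $\sum_{t<S}\norm{z_{t+1}-z_t}^2\le20\iota$. Moreover, $\norm{g(x_S)_+}\le15\iota^{3/2}$ in each of the following cases:
\[
\text{\rm(a) }\Phi=\Phi^{\rm quad};\qquad\text{\rm(b) }\Phi=\Phi^{\exp},\ \tau=N^{-1/2};\qquad\text{\rm(c) }\Phi=\Phi^{\exp},\ \beta=\alpha N\tau^2 .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:sig} and \eqref{eq:grow}, $\prod_t(1+\pi_{t,k})\le A_S/A_0$. Since $\ln(1+s)\ge s/2$ on $[0,1]$, we get $\sum_t\pi_{t,k}\le2\iota$. Also $(g-\ell_0)(x^*)\le-\ell_0(x^*)\le\sigma_0$, so $P_0\le\beta\le1$. Together with $\Phi(g(x_0))\le1+M\sqrt N$, this gives $\mathcal E_0\le\frac72$. Summing \eqref{eq:step} yields
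\begin{equation}\label{eq:sum}
\Phi(g(x_S))+\sum_tw_t^\top(g-\ell_t)(z_{t+1})+\tfrac12\sum_t\norm{z_{t+1}-z_t}^2\le10\iota .
\end{equation}
This proves the first claim and, by Proposition~\ref{prop:phi}, case (a). For $\Phi^{\exp}$, the same proposition gives
\begin{equation}\label{eq:split}
\norm{g(x_S)_+}\le10\iota+\norm{\min\{g(x_S)_+,\tau\iota\one\}} .
\end{equation}
The last norm is at most $\tau\iota\sqrt N$, which proves case (b).

For case (c), let $\nu_0=0$ and $\nu_{t+1}=(1-\alpha)\nu_t+\alpha(g-\ell_t)(z_{t+1})$. Convexity and line 5 give, by induction,
\[
g(x_t)+\sigma_t-\tau\one\le2M(1-\alpha)^t\one+\nu_t .
\]
Put $\omega_k=\nu_{S,k}/\sigma_{S,k}\ge0$. Since $\sigma_{t+1}\ge(1-\alpha)\sigma_t$, inequality \eqref{eq:sum} implies
\[
\sum_k\omega_k\le\frac\alpha{1-\alpha}\sum_t\sum_k\frac{(g-\ell_t)_k(z_{t+1})}{\sigma_{t,k}}\le\frac{14\iota\alpha N}\beta=\frac{14\iota}{\tau^2}.
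\]
We have $2M(1-\alpha)^S\le N^{-1/2}$ and $\sigma_{S,k}\ge\tau$. So if $\omega_k\le1$, then
\[
g(x_S)_k\le N^{-1/2}+\tau-(1-\omega_k)\sigma_{S,k}\le N^{-1/2}+\tau\omega_k .
\]
Whether or not $\omega_k\le1$, coordinate $k$ of the minimum in \eqref{eq:split} is thus at most $N^{-1/2}+\tau\iota\sqrt{\omega_k}$. The norm of that minimum is at most $1+\sqrt{14}\,\iota^{3/2}$.
\end{proof}

\subsubsection{The inner loop.}
Set
\[
L=2K\alpha^2+\frac{\chi K\beta}{N\tau},\qquad
\gamma=\begin{cases}64K^2\alpha^4,&\Phi=\Phi^{\rm quad},\\ 18K\alpha^2/\tau,&\Phi=\Phi^{\exp}.\end{cases}
\]
All subgradients of $\Theta$ lie in $Y=\{(\lambda',1):\lambda'\ge0,\ \norm{\lambda'}\le2\}$. For every $\lambda\in Y$, the function $\lambda^\top G_j$ is convex and $L$-smooth.

\begin{lemma}\label{lem:epoch}
Let $Z$ have diameter at most $\rho$, and let $1/\eta=\lceil4+72L+\gamma\rho^2\rceil$. If $z^\circ$ minimizes $H=\Theta\circ G+r$ on $Z$, then Algorithm~\ref{alg:in} satisfies
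\[
\E H(b^+)-H(z^\circ)\le\tfrac34\big(H(b)-H(z^\circ)\big).
\]
\end{lemma}
\begin{proof}
Consider one step, with expectations conditional on the past. Write $J=\E J_j$, $\delta=\E\delta_j\ge0$ and $\Delta=z^+-z$. Define
\[
\xi=(J_j-J)(z^\circ-b)-\tfrac32\delta_j+\delta,\qquad \xi'=(J-J_j)(z-b)+\tfrac{13}8\delta_j-\tfrac{15}8\delta .
\]

\emph{Effect of the noise.} We claim that, for every vector $a$ determined by the past,
\begin{equation}\label{eq:noise}
\max\{\E\Theta(a+\eta\xi),\ \E\Theta(a+\eta\xi')\}\le\Theta(a)+\tfrac\eta{64}\norm{z-b}^2 .
\end{equation}
Each noise vector has the form $\zeta-\E\zeta-c\delta$ with $c\ge\frac14$. Here $\zeta=J_jp+c'\delta_j$, with $\norm p\le\rho$ and $|c'|\le2$. The last coordinate has nonpositive mean and enters $\Theta$ linearly. It remains to consider the first $N$ coordinates, whose Jacobian is $K'$-Lipschitz with $K'=K\alpha^2$.

On these coordinates, $\norm\zeta\le K'\rho\norm{y-b}+K'\norm{y-b}^2\le K'\rho\norm{z-b}$. For $\Phi^{\rm quad}$, Proposition~\ref{prop:phi}(a) bounds the increase of $\Theta$ by $\eta^2K'^2\rho^2\norm{z-b}^2$. This gives \eqref{eq:noise}.

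For $\Phi^{\exp}$, \eqref{eq:coco} gives $|(J_jp)_k|\le\rho\sqrt{2K'\delta_{j,k}}$ and $\delta_{j,k}\le K'\rho^2/8$. Hence $\zeta_k^2\le\frac92K'\rho^2\delta_{j,k}$ and $|\zeta_k|\le K'\rho^2$. With $s=\eta/\tau\le1/(18K'\rho^2)$,
\[
\E e^{s\zeta_k}\le1+s\E\zeta_k+s^2\E\zeta_k^2\le\exp\big(s\E\zeta_k+s\delta_k/4\big).
\]
Proposition~\ref{prop:phi}(b) now gives \eqref{eq:noise}.

\emph{Two comparisons for the model.} The identity $\ell_G(z';y)=\ell_G(z';b)+J(z'-b)-\delta$ implies
\begin{equation}\label{eq:m1}
\widehat G(z^\circ)=\ell_G(z^\circ;y)+\xi\le G(z^\circ)+\xi .
\end{equation}
For $\lambda\in Y$, smoothness and the same identity give
\begin{align*}
2\lambda^\top G\big(\tfrac{b+z^+}2\big)&\le\lambda^\top\big[\ell_G(b;y)+\ell_G(z^+;y)\big]+\tfrac L4\norm\Delta^2\\
&=\lambda^\top\big[G(b)+\widehat G(z^+)+(J-J_j)(z^+-b)+\tfrac32\delta_j-2\delta\big]+\tfrac L4\norm\Delta^2 .
\end{align*}
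By \eqref{eq:coco}, $|\lambda^\top J_j\Delta|\le\sqrt{2L\lambda^\top\delta_j}\,\norm\Delta\le\frac18\lambda^\top\delta_j+4L\norm\Delta^2$. The same bound holds for $J$ and $\delta$. Therefore, for every outcome and all $\lambda\in Y$,
\begin{equation}\label{eq:m2}
2\lambda^\top G\big(\tfrac{b+z^+}2\big)\le\lambda^\top\big[\widehat G(z^+)+G(b)+\xi'\big]+9L\norm\Delta^2 .
\end{equation}

\emph{The potential.} For the analysis, start from $v=G(b)$ and $\varsigma=0$, and update
\[
v^+=(1-\eta)v+\eta(G(b)+\xi'),\qquad \varsigma^+=(1-\eta)\varsigma+\tfrac18\norm\Delta^2 .
\]
Since $9L\eta\le\frac18$, convexity and \eqref{eq:m2} show by induction that $2\lambda^\top G(\frac{b+\bar z}2)\le\lambda^\top(u+v)+\varsigma$ for all $\lambda\in Y$. Choose $\lambda$ to be a subgradient of $\Theta$ at $G(\frac{b+\bar z}2)$. Using also the convexity of $r$, we obtain $2H(\frac{b+\bar z}2)-2H(z^\circ)\le W$, where
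\[
W=\Theta(u)+\Theta(v)+r(\bar z)+r(b)+\varsigma+\big(\tfrac18+\tfrac\eta2\big)\norm{z-z^\circ}^2-2H(z^\circ).
\]
The objective in line 5 is $(\frac14+\eta)$-strongly convex. Compare its values at $z^+$ and $z^\circ$, and apply \eqref{eq:m1}, \eqref{eq:noise} and the convexity of $\Theta$:
\begin{align*}
&\E\Big[\Theta(u^+)+\eta r(z^+)+\tfrac18\norm\Delta^2+\big(\tfrac18+\tfrac\eta2\big)\norm{z^+-z^\circ}^2\Big]\\
&\qquad\le(1-\eta)\Theta(u)+\eta H(z^\circ)+\tfrac18\norm{z-z^\circ}^2+\tfrac\eta{64}\norm{z-b}^2 .
\end{align*}
Similarly, $\E\Theta(v^+)\le(1-\eta)\Theta(v)+\eta\Theta(G(b))+\frac\eta{64}\norm{z-b}^2$.

Let $\mathcal G=H(b)-H(z^\circ)$, so that $\norm{b-z^\circ}^2\le2\mathcal G$. Then $\frac\eta{32}\norm{z-b}^2\le\frac\eta{16}\norm{z-z^\circ}^2+\frac\eta8\mathcal G$. Also $\frac18+\frac\eta{16}\le(1-\eta)(\frac18+\frac\eta2)$, because $\eta\le\frac14$. Adding the two estimates and using $r(\bar z^+)\le(1-\eta)r(\bar z)+\eta r(z^+)$, we get
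\[
\E W^+\le(1-\eta)W+\tfrac98\eta\,\mathcal G .
\]
Initially $W\le\frac52\mathcal G$. After $2/\eta$ steps, its expectation is at most $(\frac52e^{-2}+\frac98)\mathcal G\le\frac32\mathcal G$.
\end{proof}

\begin{lemma}\label{lem:cost}
For any $\varrho\in(0,1)$, Algorithm~\ref{alg:out} can be carried out, with probability at least $1-\varrho$, using
\begin{equation}\label{eq:cost}
\tO\Big(\frac q\alpha+K\alpha+\frac{\chi K\beta}{\alpha N\tau}+\gamma\Big)\quad\text{queries.}
\end{equation}
\end{lemma}
\begin{proof}
Let $p$ be the projection of $z_t$ onto $Z_t$, and let $z^\circ=\argmin_{Z_t}H_t$. Then $\norm{z^\circ-p}\le\norm{z^\circ-z_t}$. For $R=\vartheta,2\vartheta,4\vartheta,\dots$, run successive epochs from $p$ on $Z_t\cap\{\norm{z-p}\le R\}$. The initial gap is $O(M/\tau)$. By Lemma~\ref{lem:epoch}, strong convexity and Markov's inequality, $\tO(1)$ epochs give a point within $\vartheta/4$ of the minimizer on this set, with any prescribed inverse-polynomial failure probability. Accept the point if it lies within $R/2$ of $p$.

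Suppose all these runs succeed. At acceptance, the restricted minimizer lies in the open ball, so it equals $z^\circ$. Acceptance occurs at the latest when $R\ge4\norm{z^\circ-p}$. Since $\gamma\vartheta^2\le1$, iteration $t$ costs $\tO(q+L+\gamma\norm{z_{t+1}-z_t}^2)$. Sum over $t$ using Lemma~\ref{lem:out} and $S\le\iota/\alpha$, and take a union bound over the runs.
\end{proof}

\subsubsection*{Step-size policies.}
Let $\alpha=1/T$, and consider the following three policies:
\begin{align*}
\text{(a)}\quad&\Phi^{\rm quad},&&\tau=1,&&\beta=0,&&T=4+\sqrt{K/q}+(K^2/q)^{1/5};\\
\text{(b)}\quad&\Phi^{\exp},&&\tau=N^{-1/2},&&\beta=0,&&T=4+\sqrt{K/q}+(K\sqrt N/q)^{1/3};\\
\text{(c)}\quad&\Phi^{\exp},&&\tau=K/(qT^3),&&\beta=N\tau^2/T,&&T=4+\chi^{1/4}\sqrt{K/q}+(NK^2/q^2)^{1/7}.
\end{align*}
The smallest of the three values of $qT$ has the order of
\[
\mathcal C(K)=q+\sqrt{qK}+\min\Big\{q^{4/5}K^{2/5},\ \ q^{2/3}N^{1/6}K^{1/3},\ \ \chi^{1/4}\sqrt{qK}+q^{5/7}N^{1/7}K^{2/7}\Big\}.
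\]
\begin{theorem}\label{thm:up}
Let \eqref{eq:P} be feasible and satisfy \eqref{eq:ass}. Let $\epsilon>0$, $\varrho\in(0,1)$ and $K=1+(L_f+L_g)D_X^2/\epsilon$. An $\epsilon$-solution can be found with probability at least $1-\varrho$ using $\tO(\mathcal C(K))$ queries.
\end{theorem}
\begin{proof}
First consider the problem of Assumption~\ref{as}. The three policies are admissible. In (c), $\tau\le1$ because $T^2\ge K/q$, and $\beta=NK^2/(q^2T^7)\le1$. Each policy gives $K\alpha\le qT$ and $\gamma=O(qT)$. The third term of \eqref{eq:cost} vanishes in (a) and (b), and equals $\chi K^2/(qT^3)\le qT$ in (c). By Lemmas~\ref{lem:out} and~\ref{lem:cost}, $\tO(qT)$ queries give violation at most $15\iota^{3/2}$.

Return to \eqref{eq:P}. For a level $c$, apply this result in the variable $x/D_X$ to the components $\frac\theta\epsilon(f_i-c,\,g_j)$, with $(i,j)$ uniform. If $c\ge f^*$, they satisfy Assumption~\ref{as} with $N+1$ coordinates, smoothness $\theta K$, the same $\chi$, and $M=\theta(1+(M_f+M_g)D_X/\epsilon)$. Choose a polylogarithmic $\theta\ge1$ with $15\iota^{3/2}\le\theta/2$. With high probability, the output then satisfies
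\begin{equation}\label{eq:test}
\norm{(f(x)-c,\,g(x))_+}\le\epsilon/2 .
\end{equation}
We accept the level if one full pass confirms \eqref{eq:test}. We reject it if the test fails, if a step is undefined, or if the run exceeds its query budget.

Bisect the interval $f(x_0)\pm M_fD_X$, which contains $f^*$, after first running the method at its upper end. Move the upper end upon acceptance and the lower end upon rejection. With probability $1-\varrho$, no tested level $c\ge f^*$ is rejected, so the lower end stays at most $f^*$. Once the interval has length at most $\epsilon/2$, the point stored for its upper end is an $\epsilon$-solution.
\end{proof}

\begin{remark}
On $X$, the objective error and the violation are at most $M_fD_X$ and $M_gD_X$. A small $\varrho$ therefore gives the same guarantee in expectation. By \eqref{eq:gap}, the expected gap of \cite{GB} is then at most $(1+\norm{\lambda^*})\epsilon$. Since $q^{4/5}K^{2/5}=q^{3/5}(\sqrt qK)^{2/5}$, we always have $\mathcal C(K)=O(\min\{q+\sqrt qK,\ q\sqrt K\})$.
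\end{remark}

\section{Strongly convex objective function.}\label{sec:sc}
For a strongly convex objective, the bound of \cite{GB} is $O(q\epsilon^{-1/3}+\epsilon^{-2/3})$. Restarting Theorem~\ref{thm:up} leaves $\epsilon$ only inside logarithms.
\begin{theorem}\label{thm:sc}
Suppose in addition that $f$ is $\mu$-strongly convex on $X$, that a saddle point $(x^*,\lambda^*)$ exists, and that $\Lambda\ge\max\{1,\norm{\lambda^*}\}$ is known. Put $\kappa=1+(L_f+\Lambda L_g)/\mu$. An $\epsilon$-solution can be found with probability at least $1-\varrho$ using $\tO(\mathcal C(\kappa))$ queries.
\end{theorem}
\begin{proof}
Let $R_s=2^{-s}D_X$ and $\epsilon_s=\mu R_s^2/16$. Suppose $\norm{x^s-x^*}\le R_s$, which holds for any $x^0\in X$. Apply Theorem~\ref{thm:up} on $X\cap\{\norm{x-x^s}\le R_s\}$, with constraints $\Lambda g\le0$ and accuracy $\epsilon_s$. Its parameter $K$ is at most $64\kappa$. By strong convexity and \eqref{eq:gap}, the output satisfies
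\[
\tfrac\mu2\norm{x^{s+1}-x^*}^2\le\Gamma(x^{s+1},\lambda^*)-f^*\le2\epsilon_s .
\]
Hence $\norm{x^{s+1}-x^*}\le R_{s+1}$. Stop after the first call with $\epsilon_s\le\epsilon$, and take a union bound over the logarithmically many calls.
\end{proof}

\section{Lower complexity bound.}\label{sec:low}
The next result covers every randomized algorithm whose queries and output lie in $X$. It makes no linear-span assumption. Auxiliary symbols in this section are independent of those in Section~\ref{sec:method}.
\begin{theorem}\label{thm:low}
There are absolute constants $n_0$ and $c_0>0$ with the following property. Let $m,N\ge1$, $n\ge n_0$ and $\epsilon>0$, and suppose that
\[
T_*:=\min\Big\{\Big(\frac1{n\epsilon^2}\Big)^{1/5},\Big(\frac N{n^2\epsilon^2}\Big)^{1/7}\Big\}\ \ge\ \max\{(n\epsilon)^{-1/2},\ \ln^9n\}.
\]
For every algorithm making at most $c_0nT_*/\ln^9n$ queries, there is an instance of \eqref{eq:P} on which its output satisfies $\Gamma(\bar x,\lambda^*)-f^*\ge10\epsilon$ with probability at least $0.9$. In this instance, $\chi=1$, the objective is $\epsilon$-strongly convex, and $L_f,L_g,M_f,M_g,D_X,\norm{\lambda^*}\le6$.
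\end{theorem}
The instance hides a path in a layered graph. Each step of the path takes almost a full pass to identify. Throughout, $n_0$ is sufficiently large, and
\begin{gather*}
p=\lceil8\log_2n\rceil,\qquad r=p^2,\qquad T=\lfloor T_*/p^7\rfloor,\qquad H=64p^3T,\qquad B=\Big\lfloor\min\Big\{\frac nr,\frac N{TH}\Big\}\Big\rfloor,\\
h=\lceil\log_2(rnT^3)\rceil,\qquad a=T^{-1/2},\qquad\theta=\frac a{24rT},\qquad F=\frac B{2\sqrt p},\qquad\delta=\frac{a\theta\sqrt F}{4n\sqrt T}.
\end{gather*}
The hypothesis gives $\epsilon^{-2}\le n^2T_*^4$, and hence $T_*\le n$ and $T_*^3\le N$. It follows that
\begin{equation}\label{eq:par}
2p\le T\le n,\qquad B\ge6pH,\qquad 2^{h+1}\le n^5,\qquad h\le p,\qquad 640\epsilon\le\delta<1 .
\end{equation}
For the lower bound on $\delta$, note that $\delta^2\ge cp^{-8}\min\{1/(nT^5),N/(n^2T^7)\}\ge cp^{27}\epsilon^2$ for an absolute $c>0$.

\subsection{The hard instance.}
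\begin{lemma}\label{lem:bits}
There are distributions $\mathsf P_1,\mathsf P_0$ on $\{0,1\}^r$ that agree on every set of fewer than $p$ positions. The all-ones string has probability at least $p^{-1/2}$ under $\mathsf P_1$, and probability $0$ under $\mathsf P_0$.
\end{lemma}
\begin{proof}
Let $Z+p$ have law ${\rm Binomial}(2p,\frac12)$, and draw a uniform string with exactly $Z^2$ zeros. Let $\mathsf P_1$ and $\mathsf P_0$ be its laws given that $Z$ is even and odd, respectively. Given $Z$, the probability of a pattern on fewer than $p$ positions is a polynomial in $Z$ of degree less than $2p$. Every such polynomial $\phi$ has $\E[(-1)^Z\phi(Z)]=0$, because its $2p$-th finite difference vanishes. Both parities have probability $\frac12$, so the marginals agree. The string is all ones exactly when $Z=0$, and $2\binom{2p}p4^{-p}\ge p^{-1/2}$.
\end{proof}

\paragraph{Public data.} Layer $0$ of the graph is a single node $v_0$ with label $0^h$. Layers $1,\dots,T$ are copies of $\{0,1\}^h$. A node $s_1\cdots s_h$ has the children $s_2\cdots s_h0$ and $s_2\cdots s_h1$ in the next layer. Every node lies on at most four edges, and has exactly one path to each node $h$ layers below it. There are at most $n^6$ nodes.

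There is a variable $x_v$ for each $v\ne v_0$, and $x_{v_0}$ denotes the constant $a$. Let
\[
X_0=\Big\{x\ge0:\ \sum_{v\text{ in layer }t}x_v\le a\ \text{ for }t=1,\dots,T\Big\}.
\]
This set lies in the unit ball. We say that $x$ \emph{activates} $v$ if $x_v>\theta$. A point of $X_0$ activates at most $1+Ta/\theta\le25rT^2$ nodes.

Give each edge $e$ a word $c_e\in\{1,\dots,H\}^B$, so that distinct edges leaving the same layer agree in at most $2B/H$ places. Such words exist. Indeed, by Chernoff's bound, independent uniform words fail with probability at most $n^{11}e^{-B/(3H)}<1$.

\paragraph{Hidden data.} Divide the positions $1,\dots,Br$ into $B$ blocks of length $r$. Independently for each node $v$ in layers $0,\dots,T-1$, choose a uniformly random \emph{marked} outgoing edge and a uniformly random permutation $\pi_v$ of $\{1,\dots,n\}$. For each outgoing edge $e$, draw a string $\omega_e\in\{0,1\}^n$ that is zero outside the blocks. Its blocks are independent, with law $\mathsf P_1$ if $e$ is marked and $\mathsf P_0$ otherwise. Following the marked edges from $v_0$ gives the \emph{hidden path} $v_0,\dots,v_T$.

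\paragraph{Components.} Define
\[
\psi(s)=\max_{0\le y\le\theta}\big(ys-\tfrac12y^2\big),\qquad U(y,y')=\psi(y-\theta)+\tfrac1r\psi(y-y'-\theta).
\]
The function $\psi$ is convex and $1$-smooth, and $\theta s-\theta^2/2\le\psi(s)\le\theta s_+$. The function $U$ is convex, nonnegative and $\frac32$-smooth, with $\norm{\nabla U}\le2\theta$. Both $U$ and $\nabla U$ vanish when $y\le\theta$ and $y'\ge0$.

Constraints are indexed by a layer $t<T$, a block $b$ and a letter $c\le H$. Set
\begin{equation}\label{eq:inst}
\bar g_j(x)_{t,b,c}=\sum_{\substack{e=(v,v')\text{ leaving layer }t\\ c_e(b)=c}}\Big[\mathbb I\{\pi_v(j)\in\text{block }b\}\,\omega_e(\pi_v(j))\,U(x_v,x_{v'})-\frac{r\theta}nx_v\Big].
\end{equation}
There are $TBH\le N$ such coordinates, and we pad with zeros. Let $\bar g=\frac1n\sum_j\bar g_j$, and let $k_{e,b}$ be the number of ones in block $b$ of $\omega_e$. The contribution of $e$ to $n\bar g(x)_{t,b,c_e(b)}$ is
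\begin{equation}\label{eq:contr}
k_{e,b}\,U(x_v,x_{v'})-r\theta x_v .
\end{equation}

\begin{lemma}\label{lem:geom}
\begin{enumerate}
\item[(a)] The $\bar g_j$ are convex and satisfy \eqref{eq:ass} for $X_0$, with $L_g=6$, $M_g=2$ and $\chi=1$.
\item[(b)] Let $x^\sharp$ equal $a$ on the hidden path and $0$ elsewhere. Then $\bar g(x^\sharp)\le0$.
\item[(c)] With probability at least $1-1/n$, every $x\in X_0$ with $\norm{\bar g(x)_+}\le\delta$ has $x_{v_t}\ge a/2$ for all $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) In \eqref{eq:inst}, the $U$-term of an edge occurs in at most one coordinate. If $\norm\lambda_\infty\le1$, the nonlinear part of $\lambda^\top\bar g_j$ is therefore a sum of edge terms with coefficients in $[-1,1]$. Each node lies on at most four edges, so this sum is $6$-smooth. This covers both unit vectors $\lambda$ and $\lambda=\one$.

On $X_0$, the gradient of this sum has squared norm at most $4\cdot50rT^2\cdot4\theta^2\le1$. The matrix of the affine part has absolute column sums at most $2Br\theta/n$ and absolute row sums at most $2^{h+1}r\theta/n$. Its norm is at most $2r\theta\sqrt{B2^h}/n\le1$, since $B2^h\le2n^2T^3$.

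(b) We check that each term \eqref{eq:contr} is nonpositive. It vanishes if $v$ is off the path. On a path edge, $U(a,a)\le\theta a$ and $k_{e,b}\le r$. On an unmarked edge leaving the path, $U\le(1+\frac1r)\theta a$ and $k_{e,b}\le r-1$.

(c) By Lemma~\ref{lem:bits} and Chernoff's bound, every path edge has at least $F$ all-ones blocks, except with probability $Te^{-B/(8\sqrt p)}\le1/n$. For $e=(v_t,v_{t+1})$, let $I_t$ consist of the coordinates $(t,b,c_e(b))$ with $k_{e,b}=r$. In each of them, $e$ contributes at least $\theta(x_{v_t}-x_{v_{t+1}}-3r\theta)$.

Any other edge $(v,v')$ leaving layer $t$ occurs in at most $2B/H$ of these coordinates, and contributes at least $-r\theta x_v$ to each. The values $x_v$, summed over these edges, total at most $2a$. Hence
\[
\frac n{\theta|I_t|}\sum_{k\in I_t}\bar g(x)_k\ge x_{v_t}-x_{v_{t+1}}-3r\theta-\frac{4raB}{HF}\ge x_{v_t}-x_{v_{t+1}}-\frac a{4T}.
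\]
The sets $I_t$ are disjoint. Summing over $t<s$ and applying the Cauchy--Schwarz inequality gives
\[
\tfrac34a-x_{v_s}\le\frac n\theta\sqrt{T/F}\,\norm{\bar g(x)_+}\le\tfrac14a .\qedhere
\]
\end{proof}

\subsection{Analysis of an arbitrary algorithm.}
\begin{lemma}\label{lem:info}
Let $l=\lfloor n/(6p)\rfloor$. Suppose an algorithm makes at most $l\lfloor T/(2p)\rfloor$ queries in $X_0$, with its output counted as a last query. With probability at least $1-1/n-3/r$, none of them activates a path node $v_t$ with $t\ge T/2$.
\end{lemma}
\begin{proof}
Condition on the algorithm's random bits. Strengthen the oracle so that a query $(j,x)$ reveals, for every activated node $v$ outside the last layer, the position $\pi_v(j)$ and the bits of both outgoing strings at that position. These data determine $\bar g_j(x)$ and $\nabla\bar g_j(x)$. Call $v$ \emph{exposed} once at least $p$ of its revealed positions lie in one block.

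The event that a given transcript occurs is an intersection of events, one for each node. Each of them fixes some values of $\pi_v$ and the bits at those positions. Three facts follow, all conditional on the transcript. The data of different nodes remain independent. The unrevealed values of $\pi_v$ are uniformly arranged on the unrevealed positions. By Lemma~\ref{lem:bits}, the mark of an unexposed node remains uniform.

\emph{Exposure is slow.} The positions revealed for a fixed node are drawn uniformly without replacement. The probability that the first $l$ draws include $p$ from one block is at most
\[
B\binom rp\Big(\frac ln\Big)^p\le n\Big(\frac e6\Big)^p\le n^{-7}.
\]
So, except with probability $1/n$, no node is exposed before more than $l$ queries have activated it.

\emph{Guessing ahead is unlikely.} Fix the transcript before a query, and a node $v$ in layer $t\ge h$ that this query activates. Condition also on the marks that determine $v_{t-h}$. There is a unique path from $v_{t-h}$ to $v$. Hence the probability that $v=v_t$ while $v_{t-h},\dots,v_{t-1}$ are all unexposed is at most $2^{-h}$. The total number of activations is at most $25rT^2\cdot nT/(12p^2)\le3nT^3$. Such a guess therefore occurs with probability at most $3/r$.

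Exclude both bad events. Let $\tau_t$ be the number of the first query that activates $v_t$, or $\infty$ if there is none. If $t\ge h$ and $\tau_t<\infty$, then one of $v_{t-h},\dots,v_{t-1}$ is exposed before that query. Thus $\tau_t>l+\min_{t-h\le s<t}\tau_s$. By induction, $\tau_t>l\lfloor t/h\rfloor$ for all $t$. Since $h\le p$, this exceeds the budget when $t\ge T/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
On $X=X_0\times\{u\in\R^N:\norm u\le1\}$, take
\[
f_i(x,u)=\tfrac\delta2\norm x^2+\tfrac12\norm u^2,\qquad g_j(x,u)=\bar g_j(x)-\sqrt\delta\,u .
\]
Lemma~\ref{lem:geom}(a) and \eqref{eq:par} give the stated smoothness, Lipschitz and strong convexity constants, and $D_X\le3$.

The point $(x^\sharp,0)$ is feasible, so $f^*\le\delta/2$. The solution $(x^*,u^*)$ thus has $\norm{u^*}\le\sqrt\delta<1$ and $\norm{\bar g(x^*)_+}\le\delta$. Slater's condition holds at $x^\sharp$ with a small positive $u$, so a multiplier $\lambda^*$ exists. Stationarity in $u$ gives $u^*=\sqrt\delta\lambda^*$, and hence $\norm{\lambda^*}\le1$.

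For a small enough $c_0$, the algorithm obeys the budget of Lemma~\ref{lem:info}. By that lemma and Lemma~\ref{lem:geom}(c), with probability at least $0.9$ its output $(\bar x,\bar u)$ satisfies $\bar x_{v_t}\le\theta\le a/4$, while $x^*_{v_t}\ge a/2$, for all $t\ge T/2$. The function $\Gamma(\cdot,\lambda^*)$ is $\delta$-strongly convex and is minimized on $X$ at $(x^*,u^*)$. Therefore
\[
\Gamma((\bar x,\bar u),\lambda^*)-f^*\ge\frac\delta2\cdot\frac T2\cdot\frac{a^2}{16}=\frac\delta{64}\ge10\epsilon .
\]
Averaging over the hidden data gives one fixed instance with the same probability bound.
\end{proof}

\begin{remark}[Where the bounds match]\label{rem:tight}
Let $m=n=q\ge2$, and let $K$ be of order $1/\epsilon$. If the hypotheses of Theorem~\ref{thm:low} fail, then $qT_*=\tO(q+\sqrt{qK})$. In that range we use Theorem 7 of \cite{WS}. It states that, in sufficiently high dimension, every randomized algorithm needs $\Omega(m+\sqrt{mLR^2/\epsilon})$ queries to minimize an average of $m$ convex $L$-smooth functions on a ball of radius $R$ to expected error below $\epsilon$. That theorem does not restrict $M_f$, which enters our upper bound only through logarithms. Together, the two results give the lower bound
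\[
\widetilde\Omega\big(q+\sqrt{qK}+\min\{q^{5/7}N^{1/7}K^{2/7},\ q^{4/5}K^{2/5}\}\big).
\]
Theorem~\ref{thm:up} attains it in each of the following cases.
\begin{enumerate}
\item[(i)] $K\le q$, with any $N$. Use policy (c) and $\chi^{1/4}(K/q)^{1/2}\le N^{1/7}(K/q)^{2/7}$.
\item[(ii)] $\chi=O(1)$, with any $N$ and $K$. Use policy (a) or (c).
\item[(iii)] $N\le K/q$. Use policy (b).
\item[(iv)] $N\ge q^{3/5}K^{4/5}$ or $K\ge q^3$. Use policy (a). In particular, this policy is optimal among bounds that are uniform in $N$.
\end{enumerate}
The hard objective is $\epsilon$-strongly convex. So, in the range of Theorem~\ref{thm:low}, the new term is also necessary for strongly convex problems, with $\kappa$ in place of $K$.
\end{remark}

\section{Conclusion.}\label{sec:con}
We improved the $O(\sqrt q/\epsilon)$ gradient complexity for fully finite-sum constrained problems, under weaker assumptions and for a stronger criterion. We also determined, up to logarithms, how the complexity depends on the number of constraints in the cases of Remark~\ref{rem:tight}.

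Three questions remain open. First, our bounds do not match when $\chi$ is large, $q<K<q^3$ and $N$ is intermediate. Removing the factor $\chi^{1/4}$ from policy (c) would close this gap. Second, the upper bounds are stated in terms of $\max\{m,n\}$, and we do not claim that they are optimal when $n\ll m$. Third, the subproblem in Algorithm~\ref{alg:in} uses no queries but costs more than the projection used in \cite{GB}. We have not bounded the arithmetic cost or tested the method numerically.

\end{document}
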